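\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm{F}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
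\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mat}{mat}

\title{Heisenberg-limited estimation of unitary channels\\ requires large circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown $d$-dimensional unitary channel can be estimated to error $\eps$ in diamond norm with $O(d^2/\eps)$ queries, which improves quadratically in $\eps$ on the standard quantum limit $d^2/\eps^2$.
We show that small circuits obtain none of this improvement.
For every fixed $\gamma\in(0,1]$ and small $\eps\ge d^{-\gamma/60}$, an algorithm whose circuits have at most $d^{2-\gamma}$ gates needs $\Omega(d^2/\eps^2)$ queries, even with unlimited ancillas, adaptivity, and classical computation.
Circuits with $\polylog(d/\eps)$ gates attain this bound.
This answers a question of Haah, Kothari, O'Donnell, and Tang [FOCS 2023].
More generally, at inverse-polynomial $\eps$, an algorithm with $\widetilde O(d^2/\eps)$ queries must either make $\widetilde\Omega(d^2/\eps)$ of them in a single coherent experiment, or feed $\widetilde\Omega(d^2)$ classical bits forward into a single experiment.
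Each alternative is matched by a known algorithm.
The proof combines the subharmonicity of log-likelihoods with an invariance principle for measures of low relative entropy on the unitary group.
\end{abstract}

\tableofcontents

\section{Introduction}

Probing a quantum system coherently can be far more informative than probing it repeatedly.
Learning a phase to error $\eps$ takes about $1/\eps^2$ independent uses of a phase shifter (the \emph{standard quantum limit}), but only about $1/\eps$ coherent uses (the \emph{Heisenberg limit}), and the second strategy needs almost no extra machinery.
Haah, Kothari, O'Donnell, and Tang~\cite{HKOT} proved that the same gain is available for an arbitrary unitary $Z\in\UU(d)$: the query complexity of estimating $Z$ in diamond norm is $\Theta(d^2/\eps)$.
Here the machinery is substantial.
Between consecutive queries, their algorithm applies the inverse of its current estimate, which on $n$ qubits takes about $d^2=4^n$ gates.
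The first question they leave open is whether circuits of complexity $\poly(\log d,1/\eps)$ can be query-optimal.

In this paper we show that they cannot, and we identify what the Heisenberg limit costs.
We view an algorithm as a sequence of quantum \emph{experiments}, with only classical data kept in between.
It is \emph{$(k,B)$-limited} if each experiment makes at most $k$ queries and depends on the earlier outcomes through at most $B$ bits.
Nothing else is restricted.
In particular, the classical computer may store all outcomes and process them jointly.
Formal definitions are in Section~\ref{sec:model}.

\begin{theorem}[Lower bound]\label{thm:main}
Let $0<\eps\le\frac1{600}$.
Suppose a $(k,B)$-limited algorithm makes $Q$ queries to $Z$ or controlled-$Z$, and estimates every $Z\in\UU(d)$ to error $\eps$ in diamond norm with probability at least $\frac35$.
Set
\[
L=\Big(\frac{d^2}{B+\eps k+d}\Big)^{1/52}.
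\]
If $L\ge 2+\log d$, then
\[
Q=\Omega\Big(\frac{d^2}{\eps}\cdot\min\Big\{L,\frac1\eps\Big\}\cdot\frac{\log L}{\log(d/\eps)}\Big).
\]
\end{theorem}

Two ways of reaching $O(d^2/\eps)$ queries are known.
The algorithm of~\cite{HKOT} has $k=O(1/\eps)$ and $B=\widetilde O(d^2)$.
The parallel algorithm of He, Li, and Yang~\cite{HLY} has $k=O(d^2/\eps)$ and $B=0$.
Theorem~\ref{thm:main} says that every query-optimal algorithm pays one of these two prices, up to logarithmic factors.
We record this along with two other consequences of our method.

\begin{theorem}[The cost of Heisenberg scaling]\label{thm:cons}
Fix $a>0$ and $\gamma\in(0,1]$, and let $d$ be sufficiently large.
Every algorithm that estimates $Z\in\UU(d)$ to error $\eps\le\frac1{600}$ with probability at least $\frac23$ obeys the following.
\begin{enumerate}
\item \textup{(Circuit size)} If $d=2^n$, $\eps\ge d^{-\gamma/60}$, and every experiment has at most $d^{2-\gamma}$ gates, then $Q=\Omega(\gamma d^2/\eps^2)$.
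\item \textup{(Coherence or feed-forward)} If $\eps=d^{-a}$ and $Q=\widetilde O(d^2/\eps)$, then $k=\widetilde\Omega(d^2/\eps)$ or $B=\widetilde\Omega(d^2)$. When $d=2^n$, some experiment has $\widetilde\Omega(d^2)$ gates.
\item \textup{(Rounds of adaptivity)} If $\eps\ge1/d$, $k\le d^2$, and the algorithm has $r$ rounds, then $Q=\Omega\big(d^2\eps^{-1-104^{-r}}/\log d\big)$, whatever the value of $B$.
\end{enumerate}
\end{theorem}

We complement these bounds with two algorithms.

\begin{theorem}[Upper bounds]\label{thm:upper}
A unitary $Z\in\UU(d)$ can be estimated to error $\eps$ with probability at least $\frac23$ in each of the following ways.
\begin{enumerate}
\item For $d=2^n$, nonadaptively, with $O(d^2/\eps^2)$ one-query experiments of $\polylog(d/\eps)$ gates each.
\item In $r$ rounds, with $k\le1/\eps$ and $O\big(r\log(3r)\,d^2\eps^{-1-1/(2^r-1)}\big)$ queries.
\end{enumerate}
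\end{theorem}

Thus, for $\eps\ge d^{-\gamma/60}$, the query complexity is $\Theta(d^2/\eps^2)$ at \emph{every} circuit size from $\polylog(d)$ up to $d^{2-\gamma}$.
The exponent $2$ is optimal, since circuits of size $\widetilde O(d^2/\eps)$ already give $O(d^2/\eps)$ queries~\cite{HKOT}.
Likewise, for $\eps=d^{-a}$ with $a\le1$ and $k\le d^2$, reaching $\widetilde O(d^2/\eps)$ queries takes exactly $\Theta(\log\log(1/\eps))$ rounds.

\paragraph{Notation.}
Logarithms are natural, and $\widetilde O,\widetilde\Omega$ hide powers of $\log(d/\eps)$.
We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$.
The operator and Frobenius norms are $\op\cdot$ and $\fro\cdot$, the matrix units are $e_{ab}$, and $\id$ is the identity.
For unitaries $Y,Y'$, let $\dist_{\mathrm F}(Y,Y')$ be the least value of $\fro H$ over Hermitian $H$ with $Y'=Ye^{\ii H}$.
Relative entropy is $\KL$ and mutual information is $I$.
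For probability measures on $\UU(d)$, $\nu*\mu$ is the law of a product of independent samples.
A measure is \emph{central} if it is invariant under conjugation.
Central measures commute with all measures under~$*$.

\subsection{Preliminaries: Experiments and their resources}\label{sec:model}

\begin{definition}
A \emph{$k$-query experiment}, $k\ge1$, is a quantum circuit on finitely many finite-dimensional registers.
It starts in a fixed state and applies $k$ oracle gates, each $Z$ or controlled-$Z$, interleaved with arbitrary known unitaries.
It then measures everything in the computational basis.
We write $\psi(Z)$ for its final state and $\ell_Z(x)=|\langle x|\psi(Z)\rangle|^2$ for its outcome distribution.
Its \emph{size} is its number of gates, when all of them are two-qubit gates or oracle gates.
\end{definition}

By deferred measurement, this includes experiments with intermediate measurements and internal feedback.
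The entries of $\psi(Z)$ are polynomials of degree at most $k$ in the entries of $Z$.

\begin{definition}
An \emph{algorithm} draws a random seed and runs a sequence of experiments, with at most $Q$ queries in total.
Each experiment, and the final estimate, is an arbitrary function of the seed and the earlier outcomes.
The list of all outcomes is the \emph{transcript} $\cT$.

The algorithm is \emph{$(k,B)$-limited} if every experiment makes at most $k$ queries and, for each seed and each $i\le Q$, there are at most $2^B$ possibilities for the experiment containing the $i$th query.
It has \emph{$r$ rounds} if its experiments come in $r$ consecutive batches, each determined by the seed and the outcomes of the earlier batches.
\end{definition}

Nonadaptive algorithms have $B=0$, however complicated their experiments are.
A controller with $B$ bits of working memory, which writes outcomes to a log for later analysis, also fits the definition.

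\subsection{Prior work}

\paragraph{Query complexity.}
Yang, Renner, and Chiribella~\cite{YRC} achieved the Heisenberg limit with $O(d^2/\eps)$ queries for average-case error.
The tight bound in diamond norm is due to~\cite{HKOT}.
Parallel algorithms in diamond norm were found by Scully and Zhou~\cite{SZ}, with a logarithmic overhead, and by He, Li, and Yang~\cite{HLY}.
Scully and Zhou ask what happens for circuit shapes between the sequential and parallel extremes.
Theorem~\ref{thm:main} shows that, without substantial feed-forward, a query-optimal algorithm cannot be split into many short experiments.

\paragraph{Comparison to~\cite{ZWYZ}.}
The closest result is that of Zheng, Wang, Yu, and Zhang.
They prove that a \emph{nonadaptive} algorithm on $s$ qubits needs $\Omega(\min\{d^2/\eps^2,\,d^{5/2}/(\eps\sqrt s)\})$ queries.
Their proof bounds the information from a $k$-query experiment by $O(\min\{s,\eps^2(k+k^2/d)\})$.
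We use the same bookkeeping, in which information is measured relative to a blurred copy of $Z$.
Their bound is stronger than ours for nonadaptive algorithms with few qubits and very small $\eps$.
It does not cover adaptive algorithms, and it gives nothing beyond $\Omega(d^2/\eps)$ once $s\ge d$ and $k\ge d/\eps$.
Theorem~\ref{thm:main} allows adaptivity and unlimited width, and it extends to the true threshold $k\approx d^2/\eps$.

\paragraph{Other costs of Heisenberg scaling.}
The recent work~\cite{Cost} lower-bounds the number of control gates per query needed for Heisenberg scaling in a class of structured multiparameter problems.
Our bound concerns general unitary estimation, and it limits the size of the largest circuit.
Tang and Wright~\cite{TW} showed that inverse queries can be necessary for a quadratic speedup.
Forward-only access is essential here as well.
With inverses, the state tomography algorithm of~\cite{vACGN} gives $\widetilde O(d^2/\eps)$ queries with $k=\widetilde O(d/\eps)$ and $B=0$ (see~\cite[Section~1.3]{HKOT}).

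\subsection{Techniques}

\paragraph{Counting information.}
Let $Z$ be Haar-random, and let $Y$ be a copy of $Z$ blurred by unitary Brownian motion of operator norm about $\eps$.
A successful transcript contains $\Omega(d^2)$ nats about $Z$ beyond what $Y$ reveals.
The Heisenberg limit thus corresponds to $\eps$ nats per query, and the standard quantum limit to $\eps^2$.
Fisher information cannot establish the latter rate for long experiments, because the term $\eps^2k^2/d$ above is actually attained.
We need to show that this local sensitivity cannot be turned into information.

\paragraph{Heavy-tailed noise.}
Amplitudes are polynomials in $Z$, so log-likelihoods are subharmonic.
Consequently, multiplying $Z$ by a random unitary with Cauchy-like eigenphases of scale $\eta$ changes the outcome of any experiment by at most $2\eta$ nats per query (Lemma~\ref{lem:poisson}).
This noise moves each fixed vector by about $\sqrt\eta$.
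With $\eta=\eps^2$, it therefore resembles the Brownian blur on any one vector, and it costs only the standard quantum limit.
As a matrix, however, it is quite different from the blur: it is dominated by about $\eps^2d$ large rank-one kicks.
An algorithm that can undo $Z$ exploits this difference.

\paragraph{An invariance principle.}
Our key lemma (Lemma~\ref{lem:key}) says that an observer with far fewer than $d^2$ nats of information about $Z$ cannot exploit the difference.
Given that information, the kicked and blurred copies of $Z$ can be coupled so that they are very close.
We interpolate between the two noises and find that they differ mainly by a fourth-order differential operator whose indices cross.
After integration by parts, this operator becomes a velocity field $S\Gamma S$, where $S$ is the score of the posterior and $\Gamma$ is an independent Gaussian matrix.
Little information makes $S$ small in Frobenius norm, and then $S\Gamma S$ is small in operator norm.
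Interpolations with small crossing terms are familiar from random matrix universality~\cite{BBvH,BvH}.
Our setting differs in that the noise acts on an arbitrary posterior, and the conclusion is a coupling.

\paragraph{Back to information.}
The coupling depends on the outcomes, so it could itself leak information about them.
To control this, we apply the key lemma to many repetitions of one experiment and divide the leak among them.
A Taylor truncation, in the spirit of the fractional-query arguments of~\cite{BCCKS,HKOT}, then converts closeness in operator norm into accurate prediction (Lemma~\ref{lem:pred}).

\subsection{Discussion}

\paragraph{The intermediate regime.}
Our results are asymptotic.
The exponent $1/52$ is not optimized, and Theorem~\ref{thm:main} applies only in very large dimension.
We determine where the Heisenberg limit is reached, up to logarithmic factors in $k$ and $B$, but not the exact tradeoff below that point.
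For circuit size, the threshold is located between $\widetilde\Omega(d^2)$ and $\widetilde O(d^2/\eps)$.

\paragraph{Depth and quantum memory.}
On $\poly(\log d,1/\eps)$ qubits, size and depth are polynomially related, so Theorem~\ref{thm:cons} also rules out shallow circuits.
It says nothing about shallow circuits of width $d^2$ or more.
We also leave open whether $B$ \emph{qubits} carried between experiments are more useful than $B$ bits.

\section{Perturbing the input of an experiment}

For a smooth function $F$ on $\UU(d)$, write $\rho(U)F(Y)=F(YU)$.
For antihermitian $\xi$, write $D_\xi F(Y)=\partial_sF(Ye^{s\xi})|_{s=0}$, and extend $D_\xi$ complex-linearly to all matrices $\xi$.
Then
\[
[D_\xi,D_\zeta]=D_{[\xi,\zeta]},\qquad D_\xi\,\rho(U)=\rho(U)\,D_{U^\dagger\xi U}.
\]
If $U$ has a central law, then $\E\rho(U)$ commutes with every $D_\xi$ and every $\rho(V)$.
The Laplacian is $\Delta=-\sum_{a,b}D_{e_{ab}}D_{e_{ba}}$.

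\subsection{Brownian noise}\label{sec:bm}

Let $\Xi_t$ be standard Brownian motion on the Hermitian matrices with inner product $\Tr(HH')$.
Unitary Brownian motion is the solution of the Stratonovich equation $\mathrm dN_t=\ii\,\mathrm d\Xi_t\circ N_t$ with $N_0=\id$.
For $t>0$ its law $h_t$ is central, is invariant under inversion, and has a smooth positive density.
The operators $\cP_t=\E\rho(N_t)$ form the semigroup generated by $\Delta/2$.
The next two lemmas are standard, and we prove them in Appendix~\ref{app}.

\begin{lemma}\label{lem:bm}
For Hermitian $H$ and arbitrary $\xi$:
\begin{enumerate}
\item[(a)] $\KL(\law(e^{\ii H}N_t)\,\|\,h_t)\le\fro H^2/(2t)$.
\item[(b)] $D_\xi\cP_t=-\frac\ii t\,\E[\Tr(\xi\,\Xi_t)\,\rho(N_t)]$.
\item[(c)] For fixed $p$, the $L^p$ norms of $\op{\Xi_t}$ and $\op{N_t-\id}$ are $O(\sqrt{td})$.
\end{enumerate}
\end{lemma}

Let $\nu$ be a bounded probability density with respect to Haar measure, and let $f_t=\cP_t\nu$ be the density of $\nu*h_t$.
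Its \emph{score} $S_t$ and \emph{Hessian} $\cH_t$ are given by
\[
(S_t)_{ab}=D_{e_{ba}}\log f_t,\qquad(\cH_t)_{ab,a'b'}=D_{e_{b'a'}}D_{e_{ba}}\log f_t.
\]

\begin{lemma}\label{lem:score}
Take a Haar-random $Y$ and an independent Brownian path, and reweight their joint law by $\nu(YN_t)$.
Then $Y$ has density $f_t$, the path keeps its law, and:
\begin{enumerate}
\item[(a)] $S_t(Y)=-\frac\ii t\,\E[\Xi_t\mid Y]$.
\item[(b)] $\frac t2\fro{S_t(Y)}^2\le\E\big[\log\frac{\nu(YN_t)}{f_t(Y)}\bigm|Y\big]$.
\item[(c)] $\int_t^{2t}\E_{Y\sim f_s}\fro{\cH_s(Y)}^2\,\mathrm ds\le d^2/t$.
\end{enumerate}
\end{lemma}

\subsection{Heavy-tailed noise}

A \emph{kick} of angle $\varphi$ is a unitary $e^{\ii\varphi vv^\dagger}$, where $v\in\mathbb C^d$ is a uniformly random unit vector.
For a list of angles $\Theta=(\theta_1,\dots,\theta_j)$, let $U_\Theta$ be a product of independent kicks with these angles.

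\begin{lemma}\label{lem:poisson}
Let $\theta\in(0,1]$ and $\eta>0$, and let $J$ be Poisson with mean $\bar J=d\eta/(\pi\sin\theta)$.
There are a symmetric distribution on $\pm[\theta,2\theta]$ and a central measure $\mu_0$ with the following property.
Draw $\theta_1,\theta_2,\ldots$ independently from that distribution, and let $U$ be the product of $U_{(\theta_1,\dots,\theta_J)}$ and an independent sample from $\mu_0$.
Then for every $k$-query experiment and every $Z\in\UU(d)$,
\[
\E\,\KL(\ell_Z\,\|\,\ell_{ZU})\le2k\eta.
\]
\end{lemma}

\begin{proof}
Fix a large integer $m$ and put $r=e^{-\eta/m}$.
Draw $\zeta_0,\dots,\zeta_d$ independently from the harmonic measure of the unit disk at $r$.
Their arguments have density $(1-r^2)/(2\pi|e^{\ii\varphi}-r|^2)$.
With $V$ Haar-random, let $\mu_m$ be the law of
\[
U'=\zeta_0^{-1}\,V\diag(\zeta_1,\dots,\zeta_d)V^\dagger.
\]
For an outcome $x$, the function $p(Z,w)=w^k\langle x|\psi(Z/w)\rangle$ is a homogeneous polynomial of degree $k$.
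Since $\log|p|$ is subharmonic in each $\zeta_i$,
\[
\E\log\ell_{ZU'}(x)=2\,\E\log\big|p\big(ZV\diag(\zeta_1,\dots,\zeta_d)V^\dagger,\zeta_0\big)\big|\ge2\log|p(rZ,r)|=\log\ell_Z(x)-\frac{2k\eta}m.
\]
Applying this $m$ times shows that $U\sim\mu_m^{*m}$ satisfies
\begin{equation}\label{eq:sub}
\E\log\ell_{ZU}(x)\ge\log\ell_Z(x)-2k\eta.
\end{equation}

We now let $m\to\infty$.
On $\pm[\theta,2\theta]$ the density above is $(1+o(1))\,\eta/(4\pi m\sin^2(\varphi/2))$.
So the event that one of $\zeta_1,\dots,\zeta_d$ has its argument in this set has probability $(\bar J+o(1))/m$.
Let $\mu_m'$ and $\mu_m''$ be the laws of $U'$ conditioned on this event and on its complement.
Both are central.
The first converges to the law of a kick whose angle has density proportional to $\sin^{-2}(\varphi/2)$ on $\pm[\theta,2\theta]$.
The second converges to the point mass at $\id$.

By compactness, pass to a subsequence along which $(\mu_m'')^{*m}$ converges weakly to some $\mu_0$.
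Then $(\mu_m'')^{*(m-j)}\to\mu_0$ for each fixed $j$.
The measure $\mu_m^{*m}$ is a binomial mixture of the measures $(\mu'_m)^{*j}*(\mu_m'')^{*(m-j)}$, so it converges to the law in the statement.
The function $U\mapsto\log\ell_{ZU}(x)$ is upper semicontinuous and bounded above, so \eqref{eq:sub} holds for the limit.
Averaging over $x\sim\ell_Z$ finishes the proof.
\end{proof}

\subsection{Worst-case perturbations}

The next lemma gives one distribution $q_Y$ that predicts $\ell_Z$ well for all $Z$ near $Y$.

\begin{lemma}\label{lem:pred}
Let $L\ge2$ and $\delta\in(0,1)$, and suppose that $\Lambda=\log(8(d^2+1)/\delta)/\log L$ is at least $1$.
For every $k$-query experiment and every $Y\in\UU(d)$, there is a distribution $q_Y$ on outcomes such that, for all $Z\in\UU(d)$,
\begin{equation}\label{eq:mgf}
\E_{x\sim\ell_Z}\Big(\frac{\ell_Z(x)}{q_Y(x)}\Big)^{1/\Lambda}\le\exp\big(8Lk\op{Z-Y}+L\delta\big).
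\end{equation}
Consequently, for every distribution $p$ on outcomes,
\begin{equation}\label{eq:dv}
\E_{x\sim p}\log\frac{\ell_Z(x)}{q_Y(x)}\le\Lambda\big(\KL(p\,\|\,\ell_Z)+8Lk\op{Z-Y}+L\delta\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi_m$ project onto the span of the Taylor coefficients of $\psi$ at $Y$ of order at most $m$.
Its rank is at most $(d^2+1)^m$.
Put $q_m(x)=\langle x|\Pi_m|x\rangle/\Tr\Pi_m$, so that $q_0=\ell_Y$, and define
\[
q_Y=(1-\delta)q_0+\delta\sum_{m\ge1}2^{-m}q_m.
\]
Let $\kappa=k\op{Z-Y}$.
Writing $Z=Y+(Z-Y)$ in each oracle gate and expanding gives
\[
\lVert(\id-\Pi_m)\psi(Z)\rVert\le e_m:=\min\Big\{1,\sum_{i>m}\frac{\kappa^i}{i!}\Big\}.
\]

Let $g(x)=(\ell_Z(x)/q_Y(x))^{1/\Lambda}$, and suppose $g(x)>L^m$ for some $m\ge1$.
By the definition of $\Lambda$, we have $\ell_Z(x)>4(d^2+1)^mq_m(x)\ge4|\langle x|\Pi_m\psi(Z)\rangle|^2$.
Hence $\ell_Z(x)\le4|\langle x|(\id-\Pi_m)\psi(Z)\rangle|^2$.
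Summing over such $x$ gives $\Pr[g>L^m]\le4e_m^2\le4e_m$, and so
\[
\E[g\,\mathbf 1_{g>L}]\le4\sum_{m\ge1}L^{m+1}e_m\le8\sum_{i\ge2}\frac{(L\kappa)^i}{i!}.
\]
When $g\le L$ we have $g\le1+L(1-1/g)_+\le1+L(1-q_Y/\ell_Z)_+$.
The mean of $(1-q_Y/\ell_Z)_+$ is the total variation distance between $\ell_Z$ and $q_Y$, which is at most $\kappa+\delta$.
Altogether $\E g\le1+L\delta+8(e^{L\kappa}-1)\le e^{8L\kappa+L\delta}$.
This is \eqref{eq:mgf}, and \eqref{eq:dv} follows from the Donsker--Varadhan inequality $\E_p\log g\le\KL(p\|\ell_Z)+\log\E_{\ell_Z}g$.
\end{proof}

\section{Key lemma: Trading kicks for Brownian motion}

For a list of angles $\Theta$, define the \emph{equivalent Brownian time}
\[
t(\Theta)=\frac2{d^2}\sum_i(1-\cos\theta_i).
\]
Fix a smoothing time $t_0$.
For a bounded density $\nu$, we measure how far $\nu$ is from flat at this scale by
\begin{equation}\label{eq:beta}
\beta(\nu)=\frac{\log d}d+\frac1{t_0}\int_{t_0}^{2t_0}\E_{Y\sim f_t}\,w_t(Y)^2\,\mathrm dt,\qquad w_t=\frac{t\fro{S_t}^2}{d^2}.
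\end{equation}
By Lemma~\ref{lem:score}(b), $w_t$ is at most twice the local information carried by $\nu$, divided by $d^2$.

\begin{lemma}\label{lem:key}
Let $d\ge2$, $j\le d$, $0<\sigma\le\theta\le1$, and $t_0=\sigma^2/d$.
Let $\Theta=(\theta_1,\dots,\theta_j)$ be independent symmetric random angles with $|\theta_i|\le2\theta$.
Let $\nu$ be a bounded density and let $\mu$ be a central measure.
For each value of $\Theta$ there is a map $\Phi:\UU(d)\to\UU(d)$ that sends
\[
\nu*\law(U_\Theta)*\mu*h_{4t_0}\qquad\text{to}\qquad\nu*\mu*h_{4t_0+t(\Theta)}.
\]
If $Y'$ is drawn from the first measure, then on average over $\Theta$ and $Y'$,
\[
\E\op{\Phi(Y')-Y'}^2\lesssim\frac{\theta^8}{\sigma^6}\sqrt{\beta(\nu)},\qquad
\E\dist_{\mathrm F}(Y',\Phi(Y'))^2\lesssim d\,\frac{\theta^8}{\sigma^6}\,\beta(\nu).
\]
\end{lemma}

Only the statement of this lemma is used in later sections.

\subsection{An identity for a single kick}

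Let $\nabla$ be the $d\times d$ matrix whose entries are the operators $\nabla_{ab}=D_{e_{ba}}/d$.
In products of such matrices, the operator factors stay in the order written, and $\Tr$ sums over matrix indices.
Thus $\Tr(A\nabla)=D_A/d$ for a scalar matrix $A$, and $\Delta=-d^2\Tr\nabla^2$.
The commutation relations give
\begin{equation}\label{eq:comm}
\sum_c\nabla_{cb}\nabla_{ac}=(\nabla^2)_{ab}+\nabla_{ab}-\delta_{ab}\frac{\Tr\nabla}d.
\end{equation}
For a kick $U=e^{\ii\varphi\Pi}$ with $\Pi=vv^\dagger$, define
\[
T(\varphi)=\E\rho(U),\qquad M=d\,\E[\Pi\,\rho(U)],\qquad\Omega=\E[\Pi\,D_\Pi\,\rho(U)].
\]
Here $M$ and $\Omega$ are matrices of operators.
Define also the \emph{crossing operator}
\[
\cX=\sum_{a_1,\dots,a_5}\nabla_{a_1a_2}\nabla_{a_3a_4}\nabla_{a_2a_3}\nabla_{a_4a_5}M_{a_5a_1}.
\]

\begin{lemma}\label{lem:sd}
There are smooth functions $z_0,\dots,z_3$ of $\varphi$, with $|z_0|\le|\varphi|^3$ and $|z_r|\le|\varphi|^r$ for $r\ge1$, such that
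\begin{multline*}
T'(\varphi)=\frac{\sin\varphi}{d^2}\Delta T+\ii\big[\Tr\nabla+(\cos\varphi-1)(\Tr\nabla^2+2\Tr\nabla^3)\big]T\\
+z_0\Big[\cX+\frac{\Tr\nabla}d\Tr(\nabla^2M)\Big]+\sum_{r=1}^3z_r\Tr(\nabla^r\Omega).
\end{multline*}
\end{lemma}

\begin{proof}
We use a Schwinger--Dyson equation.
The law of $\Pi$ is invariant under conjugation by $e^{s\xi}$ for antihermitian $\xi$.
Differentiating $M$ in $s$ gives
\[
\E\big[[\xi,\Pi]\,\rho(U)+\Pi\,D_{\xi-U\xi U^\dagger}\,\rho(U)\big]=0,
\]
and by linearity this holds for all $\xi$.
Take $\xi=e_{ba}$, multiply on the left by $e_{ab}$, and sum over $a,b$.
We get
\[
\E\big[(d\Pi-\id)\rho(U)+d(\nabla-U^\dagger\nabla U)\Pi\,\rho(U)\big]=0.
\]
Put $z=e^{\ii\varphi}-1$.
Then $(\nabla-U^\dagger\nabla U)\Pi=-z\nabla\Pi+z\Pi\nabla\Pi$, and $\Pi\nabla\Pi=\Pi D_\Pi/d$.
So we have the two equivalent identities
\[
M=T\id+z(\nabla M-\Omega),\qquad M=e^{-\ii\varphi}\big[T\id+z((\nabla+\id)M-\Omega)\big].
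\]
Start from $T'=\ii\Tr(\nabla M)$.
Substitute the first identity twice and the second once, to get
\begin{multline*}
-\ii T'=\big[\Tr\nabla+z\Tr\nabla^2+z^2e^{-\ii\varphi}\Tr\nabla^3\big]T+z^3e^{-\ii\varphi}\Tr((\nabla^4+\nabla^3)M)\\
-z\Tr(\nabla\Omega)-z^2\Tr(\nabla^2\Omega)-z^3e^{-\ii\varphi}\Tr(\nabla^3\Omega).
\end{multline*}
Summing over $a_3$ in $\cX$ with \eqref{eq:comm} shows that $\Tr((\nabla^4+\nabla^3)M)=\cX+\frac{\Tr\nabla}d\Tr(\nabla^2M)$.
Finally use $\ii z=\ii(\cos\varphi-1)-\sin\varphi$, $z^2e^{-\ii\varphi}=2(\cos\varphi-1)$, and $|z|\le|\varphi|$.
\end{proof}

\subsection{Interpolation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
\emph{Step 1: the path.}
For $s\in[0,1]$, let
\[
U(s)=U_1\cdots U_j,\qquad U_i=e^{\ii s\theta_i\Pi_i},\qquad\nu_s=\nu*\law(U(s))*\mu*h_{4t_0+t(\Theta)-t(s\Theta)}.
\]
We have $t(s\Theta)\le t(\Theta)$ because $|\theta_i|\le2<\pi$.
Our goal is to transport $\nu_1$ to $\nu_0$.
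For smooth real $F$,
\[
\int F\,\mathrm d\nu_s=\E_{Z\sim\nu}\Big[\prod_iT(s\theta_i)\cdot\cP_{4t_0+t(\Theta)-t(s\Theta)}\cdot\E_{W\sim\mu}\rho(W)\,F\Big](Z).
\]
Differentiate in $s$ and apply Lemma~\ref{lem:sd}.
The heat operator contributes $-d^{-2}\sum_i\theta_i\sin(s\theta_i)\Delta$, which cancels the Laplacian terms exactly.

The terms containing $M$ or $\Omega$ involve an individual projector $\Pi_i$.
We express them all using the same product $U(s)$.
Let $\Pi_i'=(U_1\cdots U_{i-1})\Pi_i(U_1\cdots U_{i-1})^\dagger$.
Then $\Pi_i'$ is uniform and independent of $(\Pi_l)_{l\ne i}$, and $U(s)=e^{\ii s\theta_i\Pi_i'}\prod_{l\ne i}U_l$.
So for any function $g$, possibly operator-valued,
\[
\E[g(\Pi_i)\rho(U_i)]\prod_{l\ne i}T(s\theta_l)=\E[g(\Pi_i')\rho(U(s))].
\]
The projectors $\Pi_1',\dots,\Pi_j'$ are independent and uniform.
Since $j\le d$, every fixed moment of $\op{\sum_i\Pi_i'}$ is $O(1)$~\cite[Theorems~3.4.6 and~4.6.1]{Ver}.
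We will also use $\op{\sum_i\alpha_i\Pi_i'}\le\max_i|\alpha_i|\cdot\op{\sum_i\Pi_i'}$ for scalars $\alpha_i$.

\medskip\noindent\emph{Step 2: every remaining term is a first derivative.}
Each remaining term is a product of at most four derivatives, followed by $\rho(U(s))$ and central operators.
The latter include $\cP_{4t_0}$, which can be split and moved freely.
Place one factor $\cP_{t_0}$ after each derivative except the last.
By Lemma~\ref{lem:bm}(b),
\[
\nabla_{ab}\cP_{t_0}=-\ii\,\E[\Gamma_{ab}\,\rho(N_{t_0})],\qquad\Gamma=\frac{\Xi_{t_0}}{t_0d}.
\]
This replaces those derivatives by independent Gaussian matrices $\Gamma_1,\Gamma_2,\Gamma_3$.
Their entries are uncorrelated with variance $1/(\sigma^2d)$, and $\op{\Gamma_r}$ has $L^p$ norm $O(1/\sigma)$.

For $\cX$ we treat the first two derivatives differently.
Choose $t$ uniformly in $[t_0,2t_0]$, move $\cP_t$ to the far left so that $\nu$ becomes $f_t$, and integrate by parts twice:
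\[
\int f_t\,\nabla_{a_1a_2}\nabla_{a_3a_4}G=\frac1{d^2}\int f_t\,\big(S_{a_1a_2}S_{a_3a_4}+\cH_{a_1a_2,a_3a_4}\big)G.
\]
Here $S=S_t$, $\cH=\cH_t$, and the integrals are over Haar measure.
The third derivative is then replaced by $\Gamma_1$ as before.

In every case the last derivative becomes $D_V$ for a random matrix $V$.
Moving $D_V$ past $\rho(U(s))$ conjugates $V$ by a unitary, and moving it past central operators changes nothing.
So each term equals $\E[(D_VF)(Y_s)]$ with $Y_s\sim\nu_s$.
We used at most $3t_0$ of Brownian time, so $Y_s$ ends with a factor $N_{t_0}$ that is independent of $V$.
Up to unitary conjugation and constant factors, the matrices $V$ are as follows.
\begin{enumerate}
\item[(i)] From the terms with $T$: the matrices $\frac1d(\sum_i\theta_i)\id$, $\frac cd\Gamma_1$, and $\frac cd\Gamma_1\Gamma_2$, where $c=\sum_i\theta_i(\cos s\theta_i-1)$.
\item[(ii)] From $\Tr(\nabla^2M)$: the matrix $\frac1d(\Tr\Gamma_1)(\sum_i\alpha_i\Pi_i')\Gamma_2$, where $|\alpha_i|\lesssim\theta^4$.
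\item[(iii)] From $\Tr(\nabla^r\Omega)$: the matrix $\sum_i\alpha_i\Tr(\Gamma_1\cdots\Gamma_r\Pi_i')\,\Pi_i'$, where $|\alpha_i|\lesssim\theta^{r+1}$.
\item[(iv)] From $\cX$: the matrix $d^{-2}(\sum_i\alpha_i\Pi_i')(S\Gamma_1S+\cH[\Gamma_1])$, where $|\alpha_i|\lesssim\theta^4$ and $\cH[\Gamma]_{a_1a_4}=\sum_{a_2,a_3}\cH_{a_1a_2,a_3a_4}\Gamma_{a_2a_3}$.
\end{enumerate}
The $\Gamma$'s, the family $(\Pi'_i)$, and the pair $(S,\cH)$ are mutually independent.

\medskip\noindent\emph{Step 3: the velocities are small.}
We first show that all of these matrices, apart from the $S\Gamma_1S$ part of (iv), satisfy
\begin{equation}\label{eq:small}
\E\op V^2\lesssim\frac{\theta^8}{\sigma^6}\cdot\frac{\log d}d.
\end{equation}
Recall that $\sigma\le\theta\le1$.
In (i), the sums have independent symmetric terms, so their root mean squares are $O(\sqrt d\,\theta)$ and $O(\sqrt d\,\theta^3)$.
In (ii), $\Tr\Gamma_1$ has standard deviation $1/\sigma$.
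In (iii), given everything except $\Gamma_1$, each trace is a centered Gaussian of variance at most $\op{\Gamma_2\cdots\Gamma_r}^2/(\sigma^2d)$.
So the largest of these $j\le d$ traces has $L^4$ norm $O(\sigma^{-r}\sqrt{\log d/d})$.
For the Hessian part of (iv), Lemma~\ref{lem:score}(c) gives $\E\fro\cH^2\le d^2/t_0^2$, and therefore
\[
\E\fro{d^{-2}\cH[\Gamma_1]}^2=\frac{\E\fro\cH^2}{\sigma^2d^5}\le\frac1{\sigma^6d}.
\]
This proves \eqref{eq:small}.

For the $S\Gamma_1S$ part, \eqref{eq:beta} gives $\E\fro S^4\le\beta(\nu)d^6/\sigma^4$.
Lemmas~\ref{lem:score}(a) and~\ref{lem:bm}(c) give $\E\op S^4\lesssim d^4/\sigma^4$.
Chevet's inequality says that a standard Gaussian matrix $G$ has $\E\op{SGS}\lesssim\op S\fro S$~\cite[Section~8.7]{Ver}.
By Gaussian concentration the same bound holds in $L^2$, and it applies to $\Gamma_1$ on writing it as a multiple of $G+G^\dagger$.
With Cauchy--Schwarz we obtain
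\[
\E\op{d^{-2}S\Gamma_1S}^2\lesssim\frac{\E[\op S^2\fro S^2]}{\sigma^2d^5}\lesssim\frac{\sqrt{\beta(\nu)}}{\sigma^6},\qquad
\E\fro{d^{-2}S\Gamma_1S}^2=\frac{\E\fro S^4}{\sigma^2d^5}\le\frac{d\,\beta(\nu)}{\sigma^6}.
\]
Now $\fro V^2\le d\op V^2$ and $\frac{\log d}d\le\min\{\beta(\nu),\sqrt{\beta(\nu)}\}$.
So every $V$ in (i)--(iv) satisfies
\begin{equation}\label{eq:vel}
\E\op V^2\lesssim\frac{\theta^8}{\sigma^6}\sqrt{\beta(\nu)},\qquad\E\fro V^2\lesssim d\,\frac{\theta^8}{\sigma^6}\,\beta(\nu).
\end{equation}

\noindent\emph{Step 4: the flow.}
For fixed $\Theta$, let $\bar V_s(y)$ be the sum, over the $O(1)$ terms, of the antihermitian part of $\E[V\mid Y_s=y]$.
Taking real parts in Step~2 gives the continuity equation
\[
\partial_s\int F\,\mathrm d\nu_s=\int(D_{\bar V_s(y)}F)(y)\,\mathrm d\nu_s(y).
\]
Because of the final independent factor $N_{t_0}$, the field $\bar V_s(y)$ is smooth in $y$, with derivatives continuous in $s$.
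By uniqueness for the continuity equation, the flow of $\dot y=y\bar V_s(y)$, run from $s=1$ down to $s=0$, carries $\nu_1$ through the measures $\nu_s$ to $\nu_0$.
Let $\Phi$ be this flow map.
Both distances in the lemma are at most the length of the trajectory in the corresponding norm.
By Jensen's inequality, $\bar V_s$ obeys \eqref{eq:vel} under $\nu_s$, which completes the proof.
\end{proof}

\section{Lower bounds}

In this section $Z$ is Haar-random.
We fix a seed for which the success probability, averaged over $Z$, is at least $\frac35$.
We pad the algorithm with a fixed one-query experiment so that it makes exactly $Q$ queries.
Let $A^{(i)}$ denote the experiment containing the $i$th query.
For a blur radius $\eps_0$, set $\tau=\eps_0^2/d$.
Brownian factors are always independent of everything else.

\subsection{Information needed}

\begin{lemma}\label{lem:fano}
Let $d\ge16$, $\eps\le\frac1{600}$, and $\eps_0=300\eps$.
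If the algorithm estimates $Z$ to error $\eps$ with probability at least $\frac35$, then $I(Z;\cT\mid ZN_\tau)\ge d^2/200$.
\end{lemma}

\begin{proof}
By~\cite[Proposition~4.1]{HKOT}, there are at least $e^{d^2/64}$ Hermitian unitaries $O_1,O_2,\ldots$ whose channels are pairwise at least $\frac14$ apart in diamond norm.
Let $m=\lfloor1/(9\eps)\rfloor$ and $\alpha=\pi/(2m)\le16\eps$.
Since $(e^{\ii\alpha O_l})^m=\ii O_l$, the channels of the $e^{\ii\alpha O_l}$ are pairwise at least $1/(4m)>2\eps$ apart.

Write $Z=Z_0e^{\ii\alpha O_l}$, with $Z_0$ Haar-random and $l$ uniform and independent, and let $Y=ZN_\tau$.
The pair $(\cT,Z_0)$ determines $l$ with probability at least $\frac35$.
By Fano's inequality, $I(l;\cT,Y\mid Z_0)\ge\frac35\cdot\frac{d^2}{64}-\log2$.
By Lemma~\ref{lem:bm}(a), $I(l;Y\mid Z_0)\le\alpha^2d/(2\tau)\le d^2/700$.
Hence
\[
I(Z;\cT\mid Y)=I(l,Z_0;\cT\mid Y)\ge I(l;\cT\mid Y,Z_0)\ge d^2/200.\qedhere
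\]
\end{proof}

\subsection{Information per query}

\begin{proposition}\label{prop:rate}
Let $0<\eps_0\le\frac12$, $2+\log d\le L\le d^{1/52}$, and $\lambda=\min\{L,1/\eps_0\}$.
Suppose every experiment makes at most $K=d^2/(\eps_0L^{26})$ queries, and $I(Z;A^{(i)}\mid ZN_\tau)\le d^2/L^{52}$ for all $i$.
Then
\[
I(Z;\cT\mid ZN_\tau)\lesssim Q\cdot\frac{\eps_0}\lambda\cdot\frac{\log(d/\eps_0)}{\log L}.
\]
\end{proposition}

\begin{proof}
Set
\[
\theta=\lambda\eps_0,\qquad\eta=\frac{20\eps_0}\lambda,\qquad\sigma=\frac{\eps_0}{\lambda L},\qquad t_0=\frac{\sigma^2}d,\qquad j=\Big\lceil\frac{2d}{\lambda^2}\Big\rceil,\qquad\delta=\frac{\eps_0^2}d.
\]
Then $\sigma\le\theta\le1$, $\theta/\sigma\le L^3$, and $j\le3d/\lambda^2\le d$.
For an experiment $A$, let $k(A)$ be its number of queries and $\ell^A_Z$ its outcome distribution.
Let $q^A_Y$ be given by Lemma~\ref{lem:pred} with parameters $L,\delta$, so that $1\le\Lambda\lesssim\log(d/\eps_0)/\log L$.

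Draw $U$ as in Lemma~\ref{lem:poisson}.
Its number of kicks $J$ has mean $\bar J\ge6d/\lambda^2\ge2j$, so $\Pr[J<j]\le4/\bar J\le\lambda^2/d$ by Chebyshev's inequality.
Let $\Theta$ list the first $j$ angles if $J\ge j$, and let $\Theta$ be empty otherwise.
Given $\Theta$, the law of $U$ is $\law(U_\Theta)*\mu$ for a central measure $\mu$ that depends only on whether $\Theta$ is empty.
When $\Theta$ is nonempty, $t(\Theta)\ge0.9\,j\theta^2/d^2\ge\tau$.
Given $\Theta$, draw $W\sim\mu$ independently and define
\[
Y^*=Z\,W\,N_{5t_0+\max\{\tau,\,t(\Theta)\}}.
\]

\noindent\emph{Step 1: reduction to one experiment.}
The variable $Y^*$ can be generated from $ZN_\tau$ by adding independent noise.
So $I(Z;\cT\mid ZN_\tau)\le I(Z;\cT\mid Y^*)$.
We bound the latter by predicting the outcome of each experiment $A$ with $q^A_{Y^*}$.
Sharing the loss of an experiment equally among its queries gives
\[
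I(Z;\cT\mid Y^*)\le\sum_{i=1}^Q\E\,\frac{\KL\big(\ell^{A^{(i)}}_Z\,\big\|\,q^{A^{(i)}}_{Y^*}\big)}{k(A^{(i)})}.
\]
Fix $i$, write $A=A^{(i)}$ and $k=k(A)$, and drop the superscripts.
It suffices to prove
\begin{equation}\label{eq:goal}
\E\big[\KL(\ell_Z\,\|\,q_{Y^*})/k\big]\lesssim\Lambda\eps_0/\lambda.
\end{equation}
Let $R=\lceil K/k\rceil$, so that $K\le Rk\le2K$.
Given $(Z,A)$, let $X=(X_1,\dots,X_R)$ consist of fresh independent samples from $\ell_Z$.
Let $\nu$ be the posterior density of $Z$ given $(A,X)$.
It is bounded because $(A,X)$ takes finitely many values.

\medskip\noindent\emph{Step 2: the posterior is nearly flat.}
We claim that
\begin{equation}\label{eq:flat}
\E\,\beta(\nu)\lesssim L^{-51}.
\end{equation}
Fix $t\in[t_0,2t_0]$, and generate $Z=Y_tN_t$ with $Y_t$ Haar-random.
Since $h_t$ is invariant under inversion, $(Z,Y_t)$ has the law of $(Z,ZN_t)$.
Given $(A,X)$, we are in the setting of Lemma~\ref{lem:score}.
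By Bayes' rule,
\[
\log\frac{\nu(Z)}{f_t(Y_t)}=\iota_1+\iota_2,\qquad\iota_1=\log\frac{\Pr[A\mid Z]}{\Pr[A\mid Y_t]},\qquad\iota_2=\log\frac{\ell_Z^{\otimes R}(X)}{\Pr[X\mid A,Y_t]}.
\]
Put $y_r=d^{-2}\,\E[(\iota_r)_+\mid A,X,Y_t]$ and $w=w_t(Y_t)$.
Lemma~\ref{lem:score}(b) gives $w\le2(y_1+y_2)$.
Considering which of $y_1,y_2$ is larger, and whether $w\le2$, we get
\[
w^2\le8y_1+16y_2^2+4(w-1)_+^2.
\]
We bound the mean of each term.

Since $t\le\tau$, we have $\E\iota_1=I(Z;A\mid ZN_t)\le d^2/L^{52}$.
Also $\E e^{-\iota_1}\le1$, so $\E(\iota_1)_+\le\E\iota_1+1$.
Hence $\E y_1\lesssim L^{-52}$.

For $y_2$, view the $R$ repetitions as one experiment with at most $2K$ queries.
Let $q'$ be its distribution from Lemma~\ref{lem:pred} at $Y_t$, with parameters $2$ and $\frac12$ in place of $L$ and $\delta$.
Write
\[
\iota_2=\log\frac{\ell_Z^{\otimes R}(X)}{q'(X)}+\log\frac{q'(X)}{\Pr[X\mid A,Y_t]}.
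\]
By \eqref{eq:mgf} and Lemma~\ref{lem:bm}(c), the positive part of the first summand has $L^2$ norm $O((1+K\sigma)\log d)$.
The exponential of the second summand has mean at most $1$, so its positive part has $L^2$ norm $O(1)$.
As $\log d\le L$ and $K\sigma\le d^2/L^{27}$, we get $\E y_2^2\lesssim L^{-52}$.

Finally, by Lemma~\ref{lem:score}(a), $w$ is at most a conditional expectation of $\fro{\Xi_t}^2/(td^2)$.
This variable has mean $1$ and variance $2/d^2$, so $\E(w-1)_+^2\le2/d^2$.
Together with $\frac{\log d}d\le L^{-51}$, these bounds prove \eqref{eq:flat}.

\medskip\noindent\emph{Step 3: the coupling.}
For each value of $(A,X,\Theta)$, let $\Phi$ be the map from Lemma~\ref{lem:key}.
It is the identity when $\Theta$ is empty.
Define
\[
Y''=ZU,\qquad Y'=Y''N_{4t_0},\qquad Y=\Phi(Y')\,N_{t_0+(\tau-t(\Theta))_+}.
\]
Then $(A,X,Y)$ has the same law as $(A,X,Y^*)$.
Since $\theta^8/\sigma^6\le\sigma^2L^{24}$, Lemma~\ref{lem:key} and \eqref{eq:flat} give
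\[
\E\op{\Phi(Y')-Y'}^2\lesssim\sigma^2,\qquad\frac{\E\dist_{\mathrm F}(Y',\Phi(Y'))^2}{t_0}\lesssim\frac{d^2}{L^{27}}\le\frac{K\eps_0}\lambda.
\]
The extra time $(\tau-t(\Theta))_+$ vanishes except with probability $\lambda^2/d$, and $\eps_0\lambda^2/d\le\sigma$.
So by Lemma~\ref{lem:bm}(c),
\begin{equation}\label{eq:close}
\E\op{Y-Y''}\lesssim\sigma.
\end{equation}
Given $(A,\Theta,Y'')$, the point $Y'$ is independent of $X$.
Comparing $Y$ with the point obtained by applying the same last Brownian factor to $Y'$, Lemma~\ref{lem:bm}(a) gives
\begin{equation}\label{eq:leak}
I(X;Y\mid A,\Theta,Y'')\le I(X;Y\mid A,\Theta,Y'',Y')\le\frac{\E\dist_{\mathrm F}(Y',\Phi(Y'))^2}{2t_0}\lesssim\frac{K\eps_0}\lambda.
\end{equation}

\noindent\emph{Step 4: prediction.}
Let $p$ be the conditional law of $X$ given $(A,\Theta,Y'',Y)$, with marginals $p_1,\dots,p_R$.
Superadditivity of relative entropy against a product measure, the chain rule, and convexity give
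\begin{equation}\label{eq:marg}
\E\sum_{l=1}^R\KL(p_l\,\|\,\ell_{Y''})\le\E\,\KL(p\,\|\,\ell_{Y''}^{\otimes R})\le\E\,\KL(\ell_Z^{\otimes R}\,\|\,\ell_{Y''}^{\otimes R})+I(X;Y\mid A,\Theta,Y'')\lesssim\frac{K\eps_0}\lambda.
\end{equation}
The last step uses \eqref{eq:leak} and Lemma~\ref{lem:poisson}, which bounds the first term by $4K\eta$.

Because $(A,X,Y)$ and $(A,X,Y^*)$ have the same law, the left side of \eqref{eq:goal} equals
\[
\E\,\frac1{Rk}\sum_{l=1}^R\log\frac{\ell_Z(X_l)}{\ell_{Y''}(X_l)}+\E\,\frac1{Rk}\sum_{l=1}^R\log\frac{\ell_{Y''}(X_l)}{q_Y(X_l)}.
\]
The first expectation is at most $2\eta$ by Lemma~\ref{lem:poisson}.
For the second, condition on $(A,\Theta,Y'',Y)$ and apply \eqref{eq:dv} to each $p_l$, with $Y''$ in place of $Z$.
This bounds it by
\[
\Lambda\Big(\frac1K\,\E\sum_l\KL(p_l\,\|\,\ell_{Y''})+8L\,\E\op{Y-Y''}+L\delta\Big).
\]
Each of the three terms in parentheses is $O(\eps_0/\lambda)$, by \eqref{eq:marg}, \eqref{eq:close}, and $L^2\le d$.
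This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eps_0=300\eps$.
By the definition of $L$, we have $L\le d^{1/52}$ and $\eps_0k\le300d^2/L^{52}\le d^2/L^{26}$.
After padding, $A^{(i)}$ takes at most $2^B+1$ values, so $I(Z;A^{(i)}\mid ZN_\tau)\le B+1\le d^2/L^{52}$.
Thus Proposition~\ref{prop:rate} applies.
Comparing it with Lemma~\ref{lem:fano} gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Suppose every experiment has size at most $G\le d^2$, and that $Q\le d^2/\eps^2$.
Round each two-qubit gate to within $1/(100GQ)$ in operator norm.
This lowers the success probability by at most $\frac1{100}$.
Each experiment is then described by $O(G\log^2(d/\eps))$ bits, so the algorithm is $(G,\,O(G\log^2(d/\eps)))$-limited.

For part~1, we may assume $Q\le d^2/\eps^2$.
With $G=d^{2-\gamma}$ and $d$ large, we get $L\ge d^{\gamma/60}\ge1/\eps$ and $\log L/\log(d/\eps)=\Omega(\gamma)$.
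Theorem~\ref{thm:main} then gives $Q=\Omega(\gamma d^2/\eps^2)$.

For part~2, Theorem~\ref{thm:main} forces $L\le\polylog(d)$, which means $B+\eps k=\widetilde\Omega(d^2)$.
The claim about gates follows from the rounding above.

For part~3, put $L_i=\eps^{-2\cdot104^{-i}}$, so that $L_1\le d^{1/52}$ and $L_{i+1}^{52}=L_i^{1/2}$.
We must show $Q\gtrsim d^2L_r^{1/2}/(\eps\log d)$.
If $L_r<2+\log d$, this follows from the $\Omega(d^2/\eps)$ bound of~\cite[Theorem~1.2]{HKOT}.
Otherwise $\eps\le2^{-52}$.
With $\eps_0=300\eps$, we then have $\eps_0k\le d^2/L_i^{26}$ and $L_i\le1/\eps_0$ for every $i\le r$.
Suppose that $Q\le c\,d^2L_r^{1/2}/(\eps\log d)$ for a small constant $c$.

Let $I_i$ be the information between $Z$ and the outcomes of the first $i$ rounds, given $ZN_\tau$.
We show by induction that $I_i\le d^2L_i^{-1/2}/1000$, starting from $I_0=0$.
The experiments of the first $i$ rounds are functions of the outcomes of the first $i-1$ rounds, and $I_{i-1}\le d^2/L_i^{52}$.
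So Proposition~\ref{prop:rate} applies to these rounds with $L=L_i$.
It gives $I_i\lesssim Q\eps\log d/L_i\le c\,d^2L_i^{-1/2}$, which completes the induction when $c$ is small.
The case $i=r$ contradicts Lemma~\ref{lem:fano}.
\end{proof}

\section{Upper bounds}

Both algorithms are variations on ideas from~\cite{HKOT}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 1]
One query and $O(n)$ gates prepare the Choi state $z\in\mathbb C^d\otimes\mathbb C^d$.
Viewed as a matrix, it is $\mat(z)=Z/\sqrt d$.
By~\cite[Theorem~C.1]{HKOT}, $O(d^2)$ copies, each measured nonadaptively with $\poly(n)$ gates, give a unit vector $u$ with $|\langle z|u\rangle|\ge\frac12$ with probability $0.99$.
Measure $m\ge d^2$ more copies in independent random bases, with outcomes $w_1,\dots,w_m$, and form
\[
y=\frac1m\sum_{i=1}^m\big((d^2+1)\langle w_i|u\rangle\,w_i-u\big),\qquad E=\mat\big(y-\langle z|u\rangle z\big).
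\]

Suppose first that the bases are Haar-random.
Then $\E[(d^2+1)w_iw_i^\dagger-\id]=zz^\dagger$, so $E$ has mean zero.
For any fixed unit vector $v$, the variable $d\,\langle v|w_i\rangle$ is $O(1)$-subgaussian.
Hence $a^\dagger Eb$, for unit vectors $a,b\in\mathbb C^d$, is an average of $m$ independent centered $O(1)$-subexponential variables.
Bernstein's inequality and a net over $a,b$ give $(\E\op E^{2n})^{1/2n}\lesssim\sqrt{d/m}$.
Therefore
\[
\E\Tr(E^\dagger E)^n\le d\,(Cd/m)^n.
\]
As a function of any one basis, the left side is the mean of a polynomial of degree at most $2n+1$ in the entries and at most $2n+1$ in their conjugates.
Its coefficients have total magnitude $(dm)^{O(n)}$.
So replacing the bases one at a time by $(dm)^{-O(n)}$-approximate $(2n+1)$-designs changes it by at most $(d/m)^n$.
Such designs have circuits of size $\poly(n)\log(dm)$~\cite{BHH}.

Since $d^{1/n}=2$, Markov's inequality now gives $\op E\lesssim\sqrt{d/m}$ with probability $0.99$.
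The unitary polar factor of $\mat(y)$ is then within $O(d/\sqrt m)$ of $Z$ in operator norm, up to phase.
This bounds the diamond distance up to a constant~\cite[Section~1.1]{HKOT}, so $m=O(d^2/\eps^2)$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 2]
We run the bootstrap of~\cite{HKOT} on a faster schedule.
Let $\dist$ be their intrinsic metric on unitaries up to phase, which is equivalent to diamond distance.
Their Lemma~3.1 states that, within a fixed neighborhood of the identity, taking $p$th roots multiplies distances by at most $\pi^2/(2p)$.
For a small constant $c$, put
\[
g=\eps^{-1/(1-2^{-r})},\qquad p_i=\lfloor g^{1-2^{-i}}\rfloor,\qquad\delta_i=c\,g^{-(1-2^{-i})},\qquad V_0=\id.
\]
In round $i+1$, run the nonadaptive tomography algorithm of~\cite[Theorem~2.1]{HKOT} on $(ZV_i^\dagger)^{p_i}$, with accuracy $p_i\delta_{i+1}/10$ and failure probability $1/(3r)$.
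Call the result $U_i$, and set $V_{i+1}=U_i^{1/p_i}V_i$.

Since $p_0=1$, we have $\dist(Z,V_1)\le\delta_1$.
If $\dist(Z,V_i)\le\delta_i$, then $(ZV_i^\dagger)^{p_i}$ and $U_i$ are within $2c$ of the identity, and the root bound gives $\dist(Z,V_{i+1})\le\delta_{i+1}$.
Each round makes $O(d^2\log(3r)/(p_i\delta_{i+1}^2))=O(d^2g\log(3r))$ queries, and each experiment makes $p_i\le1/\eps$.
The final error is $\delta_r=c\eps$.
\end{proof}

\appendix
\section{Deferred proofs for Section~\ref{sec:bm}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:bm}]
The first two parts come from a classical quasi-invariance argument; see~\cite{Dri}.
The process $e^{\ii sH/t}N_s$ solves the same equation as $N_s$, with driving path $\widetilde\Xi_s+sH/t$.
Here $\widetilde\Xi_s=\int_0^se^{\ii uH/t}\,\mathrm d\Xi_u\,e^{-\ii uH/t}$ is again a standard Brownian motion.
By the Cameron--Martin theorem, for bounded measurable $F$,
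\[
\E F(e^{\ii H}N_t)=\E\Big[F(N_t)\exp\Big(\frac{\Tr(H\Xi_t)}t-\frac{\fro H^2}{2t}\Big)\Big].
\]
The relative entropy between the two driving paths is $\fro H^2/(2t)$, so data processing gives (a).
Differentiating at $H=0$ and using complex linearity gives (b).

For (c), the claim is standard for $\Xi_t$, and trivial for $N_t$ when $td>1$.
In It\^o form,
\[
N_t-\id=\ii\int_0^t\mathrm d\Xi_s\,N_s-\frac d2\int_0^tN_s\,\mathrm ds.
\]
The second term has norm at most $td/2\le\sqrt{td}$.
For fixed unit vectors $a,b$, the real and imaginary parts of $a^\dagger(\int\mathrm d\Xi_sN_s)b$ are continuous martingales with quadratic variation at most $t$.
They are therefore $O(\sqrt t)$-subgaussian, and a union bound over a net of size $e^{O(d)}$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
The marginals are as claimed because $\E\nu(yN_t)=f_t(y)$ and $\int\nu(yN_t)\,\mathrm dy=1$.
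Given $Y$, the path has density $\nu(YN_t)/f_t(Y)$ with respect to Wiener measure.
Part (a) is then Lemma~\ref{lem:bm}(b) applied to $\nu$ and divided by $f_t$.

The right side of (b) is the relative entropy of this conditional law from Wiener measure.
By data processing, it is at least the relative entropy between the corresponding laws of $\Xi_t$.
A distribution with mean $m$ has relative entropy at least $\fro m^2/(2t)$ from the Gaussian law of $\Xi_t$.
With (a), this proves (b).

For (c) we use the Bakry--\'Emery computation~\cite{BE}.
Let $\partial_\alpha=D_{\ii H_\alpha}$ for an orthonormal basis $(H_\alpha)$ of the Hermitian matrices.
Since $\partial_\alpha$ commutes with $\Delta$, both $f_s$ and $g_s=\partial_\alpha f_s$ solve the heat equation.
Integration by parts gives
\[
\frac{\mathrm d}{\mathrm ds}\int\frac{g_s^2}{f_s}=-\int f_s\sum_{\alpha'}\Big(\partial_{\alpha'}\frac{g_s}{f_s}\Big)^2.
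\]
Summing over $\alpha$ yields $\frac{\mathrm d}{\mathrm ds}\E_{f_s}\fro{S_s}^2=-\E_{f_s}\fro{\cH_s}^2$.
The integral in (c) is thus at most $\E_{f_t}\fro{S_t}^2$, which by (a) is at most $\E\fro{\Xi_t}^2/t^2=d^2/t$.
\end{proof}

\end{document}
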